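# Transfer Learning in ℓ₁ Regularized Regression: Rigorous Sharp Asymptotics and Hyperparameter Selection from the Training Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Trans-Lasso and Pretraining Lasso fit a sparse model to pooled data and then fine-tune it on a target dataset that was part of the pool. Okajima and Obuchi predicted the generalization error of a common extension of these algorithms by the replica method, and left the proof for the fine-tuning stage open. We prove their prediction, with corrections to the printed equations of state, and show that these equations have exactly one solution. The result holds at finite size with a polynomial error bound, uniformly over the hyperparameters, for all designs with independent sub-Gaussian entries. We also construct a uniformly consistent estimator of the generalization error that needs no validation data. Finally, we show that using only one of the two modes of transfer can increase the optimal error by an arbitrarily large factor.

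## 1 Introduction

When observations for a regression task are scarce, related datasets can help to locate the relevant features and to estimate their coefficients. Trans-Lasso (Bastani, 2021; Li et al., 2022) and Pretraining Lasso (Craig et al., 2024) use such datasets in two stages. Okajima and Obuchi (2025) combined them into the *generalized Trans-Lasso*. For datasets $(y^{(k)},A^{(k)})$, $k=1,\dots,K$, with $A^{(k)}\in\mathbb R^{M_k\times N}$ and target $k=1$, it proceeds as follows.

1. **Pretraining.** Compute
$$\hat x_1\in\arg\min_x\ \frac12\sum_{k=1}^K\|y^{(k)}-A^{(k)}x\|_2^2+\lambda_1\|x\|_1. \tag{1}$$
2. **Fine-tuning.** Compute
$$\hat x_2\in\arg\min_x\ \frac12\|y^{(1)}-A^{(1)}(\kappa\hat x_1+x)\|_2^2+\sum_{i=1}^N\big(\lambda_2+\Delta\lambda\,\mathbb I[\hat x_{1,i}=0]\big)|x_i|, \tag{2}$$
and return $\hat b=\kappa\hat x_1+\hat x_2$.

The hyperparameter $\kappa$ transfers the pretrained coefficients, and $\Delta\lambda$ transfers their support. The main results of Okajima and Obuchi, their Claims 1 and 2, are replica formulas for the errors of the two stages. A proof for the second stage faces three obstacles. The matrix $A^{(1)}$ is used twice, the penalty in (2) is discontinuous in $\hat x_1$, and neither objective is strongly convex in general.

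In this work, we prove the formulas in a stronger form than was conjectured (Theorem 1). The theorem is quantitative, covers non-Gaussian designs, and holds for all hyperparameters in a compact range simultaneously, including $\Delta\lambda=\infty$. It leads to a rule that tunes all four hyperparameters optimally from the training data (Theorem 2). We also identify a regime in which both modes of transfer are indispensable (Theorem 3).

### 1.1 Related Works

The single-stage Gaussian Lasso was characterized by Bayati and Montanari (2012) using approximate message passing (AMP). Miolane and Montanari (2021) obtained finite-size bounds uniform in the penalty, and Han and Shen (2023) proved universality.

The closest rigorous work is by Wang et al. (2025). They use a multi-environment AMP to analyze the stacked Lasso and second-step estimators, including adaptively weighted ones. Their results are asymptotic, concern Gaussian designs, and assume that the fixed-point equations are solvable. Their state evolution requires Lipschitz maps, which excludes the indicator in (2). They allow correlated features, which we do not.

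Celentano and Montanari (2021) characterize two regressions on one Gaussian design by a conditional Gordon inequality, but neither regression takes the other as input. The matrix min–max theorem of Ghane et al. (2026) treats a single convex–concave problem. To our knowledge, no earlier theorem covers (2) with $\Delta\lambda>0$, even for Gaussian designs.

Several of our tools are adapted from earlier work.

- Solving equations of state through a convex problem in $L^2$ follows Bellec and Koriyama (2023). Our functional is a population version of a conditional Gordon problem.
- The Gaussian construction builds on Bolthausen (2014) and Li and Wei (2024); see also Reeves (2025).
- The stability argument follows Bayati and Montanari (2012), with a singular value bound by the method of Rudelson and Vershynin (2009).
- The comparison of soft minima follows Chatterjee (2006) and Korada and Montanari (2011).

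## 2 Problem Setup

Let $K\ge2$ and $y^{(k)}=A^{(k)}r^{(k)}+e^{(k)}$. We write $A,y,e$ for the stacked arrays, $M=\sum_kM_k$, $\alpha_k=M_k/N$ and $\alpha=M/N$. For vectors of any length, put $\langle z,z'\rangle_N=z\cdot z'/N$ and $\|z\|_N=\|z\|_2/\sqrt N$.

Conditionally on the training data, the generalization errors on fresh datasets of the same sizes are
$$\mathcal E_1=\sum_k\alpha_k\big(\sigma_k^2+\|r^{(k)}-\hat x_1\|_N^2\big),\qquad \mathcal E_2=\alpha_1\big(\sigma_1^2+\|r^{(1)}-\hat b\|_N^2\big), \tag{3}$$
where $\sigma_k^2$ is the noise variance. Their expectations are the quantities studied by Okajima and Obuchi.

**High-dimensional setup.** Fix $R\ge1$. We assume that $\alpha_k,\sigma_k\in[1/R,R]$, that design, signals and noise are independent, and the following.

- The entries of $\sqrt N A$ are independent, with mean zero and variance one.
- The entries of $e$ are independent and centered, with variance $\sigma_k^2$ in block $k$.
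- The vectors $r_i=(r_i^{(1)},\dots,r_i^{(K)})$, $i\le N$, are independent.
- All of these variables have sub-Gaussian norm at most $R$.

Let $\mathsf r=(\mathsf r_1,\dots,\mathsf r_K)$ have the law of $r_i$ for a uniformly random $i$, and put $\bar{\mathsf r}=\sum_k\alpha_k\mathsf r_k/\alpha$.

The assumptions include the *common and individual support model* of Okajima and Obuchi. There, a fraction $\pi_0$ of the features has a standard normal coefficient shared by all datasets. A disjoint fraction $\pi_k$ has a standard normal coefficient in dataset $k$ only. All other coefficients are zero.

The hyperparameters $\theta=(\lambda_1,\lambda_2,\kappa,\Delta\lambda)$ range over
$$\mathcal H=[1/R,R]^2\times[0,R]\times[0,\infty],$$
with the convention $\infty\cdot0=0$. Suprema over $\theta$ also range over all minimizers in (1) and (2). Positive constants $c,C$ depend only on $K$ and $R$.

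## 3 Results of Sharp Asymptotic Analysis

### 3.1 Overview of the proof

We construct vectors that have the predicted statistics and almost satisfy the optimality conditions of both stages. A deterministic stability bound then forces every exact solution, and its support, to be close to them.

For Gaussian designs, these vectors come from $O(\log N)$ steps of a contracting iteration. For other designs, we apply Lindeberg's method to the smallest possible violation of the optimality conditions, so the discontinuous estimator is never differentiated. This leaves a few exceptional rows and columns, which we control by resampling them. The details are in Appendix A.

### 3.2 Equations of State and Generalization Error

Let $S(h;\lambda)=\operatorname{sgn}(h)(|h|-\lambda)_+$, with $S(h;\infty)=0$. On pairs in $\mathbb R\oplus L^2$ we use the inner product $\langle(s,X),(s',X')\rangle=ss'+\mathbb EXX'$.

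**Definition 1 (First stage).** For $\hat q_1,\hat\chi_1>0$, let $\mathsf g_1\sim\mathcal N(0,\hat\chi_1)$ be independent of $\mathsf r$, and set
$$\mathsf h_1=\mathsf g_1+\hat q_1\bar{\mathsf r},\qquad \mathsf x_1=S(\mathsf h_1;\lambda_1)/\hat q_1,\qquad D_k=(\sigma_k,\mathsf r_k-\mathsf x_1).$$
With $p_1=\mathbb P(\mathsf x_1\ne0)$ and $\nu_1=\hat q_1/\alpha$, the equations of state are
$$\hat q_1=\alpha-p_1,\qquad \hat\chi_1=\nu_1^2\sum_k\alpha_k\|D_k\|^2. \tag{4}$$

**Definition 2 (Second stage).** Given a solution of (4), take $\hat q_2>0$, $\gamma\in\mathbb R$, and a positive definite matrix $\Sigma=\begin{pmatrix}\hat\chi_1&\hat\chi_r\\ \hat\chi_r&\hat\chi_2\end{pmatrix}$. Let $\mathsf g=(\mathsf g_1,\mathsf g_2)\sim\mathcal N(0,\Sigma)$ be independent of $\mathsf r$, and set
$$\mathsf w=\lambda_2+\Delta\lambda\,\mathbb I[\mathsf x_1=0],\qquad \mathsf h_2=\mathsf g_2+\hat q_2\big((1-\gamma)\mathsf r_1-(\kappa-\gamma)\mathsf x_1\big),$$
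$$\mathsf x_2=S(\mathsf h_2;\mathsf w)/\hat q_2,\qquad \mathsf b=\kappa\mathsf x_1+\mathsf x_2,\qquad D=(\sigma_1,\mathsf r_1-\mathsf b).$$
With $p_2=\mathbb P(\mathsf x_2\neq0)$ and $\nu_2=\hat q_2/\alpha_1$, the equations of state are
$$\begin{aligned}\hat q_2&=\alpha_1-p_2,&\hat\chi_2&=\alpha_1\nu_2^2\|D-\gamma D_1\|^2,\\ \gamma&=\nu_1\mathbb E[\partial_1\mathsf b],\qquad&\hat\chi_r&=\alpha_1\nu_1\nu_2\langle D_1,D-\gamma D_1\rangle.\end{aligned} \tag{5}$$
Here $(\mathbb E[\partial_1\mathsf b],\mathbb E[\partial_2\mathsf b])^\top:=\Sigma^{-1}\mathbb E[\mathsf g\mathsf b]$. This is the mean distributional gradient in $\mathsf g$, and it includes the jumps of $\mathsf b$.

The predicted errors are $\epsilon_1=\sum_k\alpha_k\|D_k\|^2$ and $\epsilon_2=\alpha_1\|D\|^2$. Put $p_{12}=\mathbb P(\mathsf x_1\mathsf x_2\ne0)$. Let $\tilde p_1,\tilde p_2,\tilde p_{12}$ be the fractions of coordinates at which $\hat x_1$, $\hat x_2$, and both, are nonzero.

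**Theorem 1 (Generalization error of both stages).** *For every $\theta\in\mathcal H$, equations (4) and (5) have a unique solution. There is an absolute constant $\zeta>0$ such that*
$$\mathbb E\sup_{\theta\in\mathcal H}\Big(|\mathcal E_1-\epsilon_1|+|\mathcal E_2-\epsilon_2|+\sum_{j\in\{1,2,12\}}|\tilde p_j-p_j|\Big)\le CN^{-\zeta}. \tag{6}$$
*Moreover, for each $\psi:\mathbb R^{K+2}\to\mathbb R$ with $|\psi(z)-\psi(z')|\le(1+\|z\|_2+\|z'\|_2)\|z-z'\|_2$,*
$$\mathbb E\sup_{\theta\in\mathcal H}\Big|\frac1N\sum_i\psi(r_i,\hat x_{1,i},\hat x_{2,i})-\mathbb E\psi(\mathsf r,\mathsf x_1,\mathsf x_2)\Big|\le CN^{-\zeta}. \tag{7}$$

The proof gives $\zeta=1/2500$, which we have not tried to optimize.

### 3.3 Interpretation of the order parameters

In the notation of Okajima and Obuchi, $1+\chi_j=1/\nu_j$ and $\chi_r=\mathbb E[\partial_1\mathsf x_2]$. Their overlaps $q_1,q_2,q_r,m_j^{(k)}$ are second moments of $(\mathsf r,\mathsf x_1,\mathsf x_2)$. Their coefficients $A,B$, written $\mathsf A,\mathsf B$ here, correspond to $\kappa-\gamma$ and $1-\gamma$.

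Our equations differ from their printed ones in four places, which appear to be misprints. The sums over supports must include $k=0$, and $\hat m_2^{(k)}=0$ for $k\ge2$. In addition, with $\bar m_j=m_j^{(0)}+m_j^{(1)}$ and $\rho^{(1)}=\sigma_1^2+\mathbb E\mathsf r_1^2$,
$$\mathsf A=\frac{\kappa-\chi_r}{1+\chi_1},\qquad \hat\chi_r=\alpha_1\frac{\mathsf B\rho^{(1)}-(\mathsf A+\mathsf B)\bar m_1-\bar m_2+\mathsf Aq_1+q_r}{(1+\chi_1)(1+\chi_2)}.$$
For example, the printed $\mathsf A=(\kappa-\chi_1)/(1+\chi_1)$ couples the second stage to $\mathsf x_1$ at $\kappa=\Delta\lambda=0$, where the algorithm ignores the first stage.

With these corrections, Theorem 1 proves their Claims 1–3. Indeed, by Lemma 1 below, the solutions stay in a compact set on which the equations are continuous in $(\alpha_k,\pi_k)$. Uniqueness then implies that the solutions converge when these ratios do.

## 4 Hyperparameter Selection Strategy

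### 4.1 Tuning from the training data

The predicted errors depend on the unknown signal and noise. The following statistic does not. Let
$$\hat u=y-A\hat x_1,\qquad \hat v=y^{(1)}-A^{(1)}\hat b,\qquad \hat s=A^\top\hat u,$$
$$\tilde q_1=\alpha-\tilde p_1,\qquad \tilde q_2=\alpha_1-\tilde p_2,\qquad \tilde h=A^{(1)\top}\hat v+\tilde q_2\hat x_2.$$
For a bandwidth $\varpi$, define
$$\tilde J=\frac1{N\varpi\tilde q_2}\sum_{i:\ \hat x_{1,i}=0,\ |\hat s_i|>\lambda_1-\varpi}\operatorname{sgn}(\hat s_i)\big[S(\tilde h_i;\lambda_2)-S(\tilde h_i;\lambda_2+\Delta\lambda)\big],$$
$$\tilde\gamma=\frac{\kappa(\tilde p_1-\tilde p_{12})+\tilde q_1\tilde J}{\alpha-\tilde p_{12}},\qquad \tilde{\mathcal E}=\Big\|\frac{\alpha_1}{\tilde q_2}\hat v+\tilde\gamma\frac{\alpha}{\tilde q_1}\hat u^{(1)}\Big\|_N^2. \tag{8}$$
Set $\tilde{\mathcal E}=\infty$ if a denominator vanishes.

**Theorem 2 (Estimation of the generalization error).** *Fix $\varpi\in[N^{-\zeta},1/R]$. With probability at least $1-CN^{-\zeta}$,*
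$$\sup_{\theta\in\mathcal H}|\tilde{\mathcal E}-\mathcal E_2|\le C(\varpi+N^{-\zeta}/\varpi).$$
*On this event, any $\hat\theta$ that minimizes $\tilde{\mathcal E}$ to within $\varpi$ satisfies*
$$\mathcal E_2(\hat\theta)\le\inf_{\mathcal H}\mathcal E_2+C(\varpi+N^{-\zeta}/\varpi).$$

Thus the globally optimal strategy, which Okajima and Obuchi use as a benchmark, is attainable without data splitting.

At $\kappa=\Delta\lambda=0$, formula (8) is generalized cross-validation. Combinations of successive residuals also appear in Bellec and Tan (2024). The term $\tilde J$ measures the effect of features that narrowly missed selection, and is analogous to the search degrees of freedom of Tibshirani (2015).

### 4.2 When both modes of transfer are needed

Okajima and Obuchi observed numerically that the better of the restrictions $\kappa=0$ and $\Delta\lambda=0$ is nearly optimal. This has no general counterpart, even up to a constant factor.

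For a standard normal $\mathsf z$, put
$$\varphi(t)=\mathbb E(|\mathsf z|-t)_+^2,\qquad \Psi(p)=\inf_{t\ge0}\{\pi_2(1+t^2)+p\,\varphi(t)\}.$$
This is the usual threshold expression for $\ell_1$ recovery (Amelunxen et al., 2014).

**Theorem 3 (Unbounded cost of a single mode).** *Consider the common and individual support model with $K=2$, $\pi_1=0$, $\pi_0,\pi_2>0$, $\pi_0+\pi_2<1$ and $\sigma_1=\sigma_2=\sigma$. Suppose that*
$$\Psi(\pi_0)<\alpha_1<\min\{\pi_0,\Psi(1-\pi_2)\}. \tag{9}$$
*As $\alpha_2\to\infty$ and $\sigma\downarrow0$,*
$$\inf_\theta\epsilon_2\to0,\qquad\text{whereas}\qquad\liminf\ \inf_{\theta:\ \kappa=0\text{ or }\Delta\lambda=0}\epsilon_2>0.$$
*The infima allow all $\lambda_1,\lambda_2>0$, $\kappa\ge0$ and $\Delta\lambda\in[0,\infty]$.*

For example, (9) holds at $(\pi_0,\pi_2,\alpha_1)=(0.15,0.04,0.12)$. Taking $t=1$, where $\varphi(1)=0.1506\ldots$, gives $\Psi(0.15)<0.103$. Splitting the range of $t$ at $1$ and $1.5$, where $\varphi(1.5)=0.0456\ldots$, gives $\Psi(0.96)>0.123$.

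In this regime, the offset removes the shared signal, and the support restricts the search for the remaining coefficients. The regime lies outside the range of the earlier experiments, so it does not contradict them.

## 5 Conclusion

We have established the sharp asymptotics of the generalized Trans-Lasso, with a uniform finite-size bound and without Gaussianity. The analysis gives an asymptotically optimal tuning rule and shows that neither mode of transfer can be discarded in general. Correlated features and the optimal convergence rate are not addressed here.

## A Detailed proof of the asymptotic analysis

We may assume $N\ge N_0(K,R)$. The notation $X\lesssim Y$ means $X\le C(\log N)^CY$. For scalar random variables, $\|\cdot\|$ is the $L^2$ norm.

### A.1 Solution of the equations of state

**Lemma 1.** *Equations (4) and (5) have a unique solution. It satisfies $\hat q_1,\hat q_2\ge c$, $|\gamma|\le C$ and $cI\preceq\Sigma\preceq CI$.*

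*Proof.* For a standard normal $\mathsf z$ and $t>0$, we have
$$\mathbb E|\mathsf zx|\le t\,\mathbb E|x|+\sqrt{\varphi(t)}\,\|x\|. \tag{10}$$

**First stage.** Put
$$\bar\sigma^2=\alpha^{-1}\sum_k\alpha_k\big(\sigma_k^2+\|\mathsf r_k-\bar{\mathsf r}\|^2\big),\qquad \bar D(x)=(\bar\sigma,\bar{\mathsf r}-x).$$
Then $\sum_k\alpha_k\|D_k\|^2=\alpha\|\bar D(\mathsf x_1)\|^2$. With $\mathsf z$ independent of $\mathsf r$, consider the convex functional on $L^2$
$$F_1(x)=\tfrac12\beta_1(x)_+^2+\lambda_1\mathbb E|x|,\qquad\beta_1(x)=\sqrt\alpha\|\bar D(x)\|-\mathbb E[\mathsf zx].$$
By (10) with large $t$, the set $\{F_1\le F_1(0)\}$ lies in a ball of radius $C$. Hence a minimizer exists.

At a minimizer $\beta_1>0$. Otherwise the first term has zero gradient, which forces $x=0$, whereas $\beta_1(0)>0$. By convexity, two minimizers have the same $\beta_1$ and give equality in the triangle inequality for $\bar D$. Both have first component $\bar\sigma>0$, so they coincide.

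Set $\mathsf g_1=\beta_1\mathsf z$ and $\hat q_1=\sqrt\alpha\beta_1/\|\bar D\|$. The optimality condition says $x=\mathsf x_1$. Stein's identity $\mathbb E[\mathsf z\mathsf x_1]=\beta_1p_1/\hat q_1$ turns the definition of $\beta_1$ into $\hat q_1=\alpha-p_1$. These steps reverse, so (4) has a unique solution.

Since $\|\mathsf h_1\|\le C\hat q_1$, Markov's inequality gives $\alpha-\hat q_1=p_1\le C\hat q_1$. Thus $\hat q_1$, $\hat\chi_1$ and $p_1$ are all at least $c$.

**Second stage: reformulation.** Put $\tau=\|D_1\|$ and $\varsigma=\nu_1\sqrt{\alpha_1}\tau$. Since $K\ge2$, we have $\varsigma^2\le\hat\chi_1-c$. Take independent standard normals $\mathsf z_1,\mathsf z_2$, jointly Gaussian with $\mathsf g_1$ and independent of $\mathsf r$, such that $\mathbb E\mathsf z_1\mathsf g_1=\varsigma$ and $\mathbb E\mathsf z_2\mathsf g_1=0$. Then $\operatorname{Var}(\mathsf z_1\mid\mathsf g_1)\ge c$.

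For $b\in L^2$, let $D=(\sigma_1,\mathsf r_1-b)$, $D^\parallel=\langle D,D_1\rangle/\tau$ and $D^\perp=D-D^\parallel D_1/\tau$. Comparing first components shows that
$$\|b-\mathsf x_1\|\le C\|D^\perp\|. \tag{11}$$

A solution of (5) has $\hat\chi_r^2\le\varsigma^2\hat\chi_2$ by Cauchy–Schwarz. We may therefore write $\mathsf g_2=a\mathsf z_1+\beta\mathsf z_2$ with $\beta\ge0$. Stein's identity gives $\mathbb E[\partial_2\mathsf b]=p_2/\hat q_2$, and (5) becomes
$$\sqrt{\alpha_1}\beta=\hat q_2\|D^\perp\|,\qquad \sqrt{\alpha_1}a=\hat q_2(D^\parallel-\gamma\tau), \tag{12}$$
$$\hat q_2+p_2=\alpha_1,\qquad \mathbb E[\mathsf z_1\mathsf b]=\sqrt{\alpha_1}\tau\gamma+ap_2/\hat q_2. \tag{13}$$
Here $\beta>0$. Otherwise (11) would give $\mathsf b=\mathsf x_1$, although $\mathsf x_2$ depends nontrivially on $\mathsf g_2$ given $(\mathsf r,\mathsf g_1)$.

Now define
$$a(b)=\sqrt{\alpha_1}D^\parallel-\mathbb E[\mathsf z_1b],\qquad\beta(b)=\sqrt{\alpha_1}\|D^\perp\|-\mathbb E[\mathsf z_2b],$$
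$$F(b)=\tfrac12a(b)^2+\tfrac12\beta(b)_+^2+\mathbb E\big[\mathsf w|b-\kappa\mathsf x_1|\big]. \tag{14}$$
Given (12) and $\beta>0$, equations (13) are equivalent to $\beta=\beta(\mathsf b)$ and $a=a(\mathsf b)$.

At any $b$ with $\beta(b)>0$, take $a=a(b)$ and $\beta=\beta(b)$, and define $\hat q_2,\gamma$ by (12). The negative gradient of the first two terms of $F$ is then
$$\mathsf s=\mathsf g_2+\hat q_2\big(\mathsf r_1-b-\gamma(\mathsf r_1-\mathsf x_1)\big)=\mathsf h_2-\hat q_2(b-\kappa\mathsf x_1). \tag{15}$$
So $b$ is optimal exactly when $b-\kappa\mathsf x_1=S(\mathsf h_2;\mathsf w)/\hat q_2$. Solutions of (5) therefore correspond to minimizers of $F$ with $\beta(b)>0$.

**Existence.** The functional $F$ is convex and lower semicontinuous. By (10), the set $\{F\le F(\kappa\mathsf x_1)\}$ lies in a ball of radius $C$. Thus a minimizer $b$ exists.

Suppose that $\beta(b)\le0$. Optimality gives
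$$a(b)\big(\mathsf z_1+\sqrt{\alpha_1}(\mathsf r_1-\mathsf x_1)/\tau\big)\in\mathsf w\,\partial|\cdot|(b-\kappa\mathsf x_1).$$
Given $(\mathsf r,\mathsf g_1)$, the variable $\mathsf z_1$ is unbounded, and $\mathsf w=\lambda_2$ when $\mathsf x_1\neq0$. Hence $a(b)=0$, and then $b=\kappa\mathsf x_1$.

It follows that $\mathbb E[\mathsf z_2b]=0$, so $D^\perp=0$ and $b=\mathsf x_1$. But $a(\mathsf x_1)=\sqrt{\alpha_1}\tau-\varsigma p_1/\hat q_1=\varsigma>0$, a contradiction.

**Uniqueness.** On a segment of minimizers, each term of (14) is affine. Hence $a$ and $\beta$ are constant there. By equality in the triangle inequality, so is $D^\perp/\|D^\perp\|$. The gradient $\mathsf s$ is therefore constant.

Since $p_2=\mathbb P(|\mathsf s|=\mathsf w)$, this determines $\hat q_2$. It then determines $D^\perp$ by (12), and $D$ through its first component. Finally, (12) determines $\gamma$.

**Bounds.** We already have $\|\mathsf b\|,|a|,\beta\le C$. Suppose that $\hat q_2\to0$ along a sequence of admissible models. Then $\beta\to0$ by (12), and $\|S(\mathsf h_2;\mathsf w)\|=\hat q_2\|\mathsf x_2\|\to0$.

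Given $(\mathsf r,\mathsf g_1)$, the variable $\mathsf h_2$ is Gaussian with variance at least $ca^2$. Also $\mathsf w\le R$ on an event of probability $p_1\ge c$. Hence $a\to0$, and (12) gives $\hat q_2\gamma\to0$. Thus $\mathsf h_2\to0$ in $L^2$ and $p_2\to0$, contradicting (13). Therefore $\hat q_2\ge c$ and $|\gamma|\le C$.

If $a^2+\beta^2\to0$, then (11) and (12) give $\mathsf b-\mathsf x_1\to0$. Then $a-\varsigma\to0$, which is impossible. Thus $\operatorname{Var}(\mathsf g_2\mid\mathsf g_1)\ge c(a^2+\beta^2)\ge c$. ∎

### A.2 A property of the design

Fix $c_0>0$ with $\hat q_1,\hat q_2\ge4c_0$ throughout $\mathcal H$.

**Lemma 2.** *There is a set $\mathcal G$ of matrices, with $\mathbb P(A\notin\mathcal G)\le Ce^{-cN}$, on which $\|A\|_{\rm op}\le C$ and the following holds. If $B\in\{A,A^{(1)}\}$ has $m$ rows and $|T|\le m-2c_0N$, then*
$$\|z\|_N\le C\big(\|Bz\|_N+\|z_{T^c}\|_1/N\big)\quad\text{for all }z. \tag{16}$$

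*Proof.* The operator norm bound is standard, and we work on that event. We first show that $\|Bz\|_2\ge c$ for all unit vectors with at most $m-c_0N$ nonzero entries.

For a fixed unit $z$, the Paley–Zygmund and Hoeffding inequalities give $\mathbb P(\|Bz\|_2\le c_1)\le e^{-c_1N}$. For small constant $\rho$, the $\rho N$-sparse unit vectors have a sufficiently fine net of size at most $e^{c_1N/2}$. After decreasing $\rho$, this proves the bound for all unit vectors whose part outside the largest $\lfloor\rho N\rfloor$ entries has norm at most $\rho$.

For any other unit vector, that part has norm at least $\rho$ and entries at most $(\rho N)^{-1/2}$. Apply Berry–Esseen to it, conditionally on the rest. This gives $\mathbb P(\sqrt N|(Bz)_\mu|\le t)\le Ct$ for $t\ge N^{-1/2}$, and hence
$$\mathbb P(\|Bz\|_2\le t)\le e^N\prod_\mu\mathbb Ee^{-N(Bz)_\mu^2/t^2}\le e^N(Ct)^m.$$
The sparse vectors of this second kind have a $ct$-net of size at most $2^N(C/t)^{m-c_0N}$. The union bound is $C^Nt^{c_0N}$, which is at most $e^{-N}$ for a small constant $t$.

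To obtain (16), add to $T$ the largest $\lfloor c_0N\rfloor$ entries of $z_{T^c}$. The remaining entries have Euclidean norm at most $\|z_{T^c}\|_1/\sqrt{c_0N}$. ∎

### A.3 Approximate solutions and stability

Fix $\theta$, $\varpi$ and $\psi$, with $\psi(0)=0$. A *candidate* consists of $g_1,g_2\in\mathbb R^N$, $u\in\mathbb R^M$ and $v\in\mathbb R^{M_1}$. We pad $v$ with zeros when needed.

Applying Definitions 1 and 2 to $(r_i,g_{1,i},g_{2,i})$ produces vectors $h_1,x_1,w,h_2,x_2,b$. Put $s_j=h_j-\hat q_jx_j$. The *defect* of the candidate is
$$\mathfrak d(A)=\big(y-Ax_1-u,\ \ A^\top u-s_1,\ \ y^{(1)}-A^{(1)}b-v,\ \ A^{(1)\top}v-s_2\big).$$
Here $y$ is regarded as a function of $A$, with $(r,e)$ fixed. A zero defect means that both stages are solved exactly.

Let $\Gamma(h)=[S(h;\lambda_2)-S(h;\lambda_2+\Delta\lambda)]/\hat q_2$. Let $\mathcal F$ consist of these functions of $(\mathsf r,\mathsf g)$:

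- $\psi(\mathsf r,\mathsf x_1,\mathsf x_2)$, and all products of two of $\mathsf r_1,\dots,\mathsf r_K,\mathsf x_1,\mathsf x_2$;
- the indicators that define $p_1,p_2,p_{12}$;
- $\mathbb I[|\mathsf h_1|\le j/N]$ and $\mathbb I[|\mathsf h_2|\le\mathsf w+j/N]$, for integers $|j|\le2RN$;
- $\mathsf k=\operatorname{sgn}(\mathsf h_1)\,\Gamma(\mathsf h_2)\,\mathbb I[\lambda_1-\varpi<|\mathsf h_1|\le\lambda_1]$.

A candidate is *typical* if three conditions hold.

1. All entries of $r,e,g_1,g_2,u,v$ are at most $(\log N)^2$ in absolute value.
2. The empirical average of each function in $\mathcal F$ is within $N^{-1/3}$ of its expectation.
3. The numbers $\|u\|_N^2$, $\|u^{(1)}\|_N^2$, $\langle u,v\rangle_N$, $\|v\|_N^2$ are within $N^{-1/3}$ of $\hat\chi_1$, $\varsigma^2$, $\hat\chi_r$, $\hat\chi_2$.

Typicality does not involve $A$. By Lemma 1, $\mathsf h_1$ has a bounded density, as does $\mathsf h_2$ given $(\mathsf r,\mathsf g_1)$. So for a typical candidate, $t\le1$ and $\lambda\in[0,R]$,
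$$\frac1N\#\big\{i:\ \big||h_{1,i}|-\lambda\big|\le t\ \text{ or }\ \big||h_{2,i}|-w_i\big|\le t\big\}\le C(t+N^{-1/3}). \tag{17}$$

We measure distance in $\mathcal H$ using the coordinates $(\lambda_1,\lambda_2,\kappa,1/(\lambda_2+\Delta\lambda))$, which are bounded.

**Lemma 3.** *Let $N^{-1/4}\le\delta\le N^{-1/310}$ and $A\in\mathcal G$. Suppose that a typical candidate for $\theta$ has $\|\mathfrak d(A)\|_N\le\delta$. Then every output at any $\theta'$ within distance $\delta$ of $\theta$ has the following properties.*

- *The vectors $\hat x_1,\hat x_2,\hat u,\hat v,A^\top\hat u,A^{(1)\top}\hat v$ are within $\delta^{1/5}$ of $x_1,x_2,u,v,s_1,s_2$ in $\|\cdot\|_N$.*
- *The supports of $\hat x_j$ and $x_j$ differ in at most $\delta^{1/5}N$ positions, for $j=1,2$.*

*Proof.* We begin with a bound for one weighted Lasso. Let $\hat x$ minimize $\frac12\|Y-Bx\|_2^2+\sum_iW_i|x_i|$, with $B$ as in Lemma 2. For a vector $h$ and $q>0$, put
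$$x'=S(h;W)/q,\qquad s'=h-qx',\qquad\xi=B^\top(Y-Bx')-s'.$$
Suppose that $T=\{i:|h_i|>W_i-\eta\}$ has size at most $m-2c_0N$, for a constant $\eta>0$. With $z=\hat x-x'$, comparison of the two objective values gives
$$\tfrac12\|Bz\|_N^2+\eta\|z_{T^c}\|_1/N\le\|\xi\|_N\|z\|_N.$$
Together with (16), this yields
$$\|\hat x-x'\|_N\le C\|\xi\|_N\qquad\text{whenever }\|\xi\|_N\le c. \tag{18}$$

For the first stage, take $h=h_1$, $q=\hat q_1$ and $W_i=\lambda_1'$. Then $\|\xi\|_N\le C\delta$. By (17), $|T|/N\le p_1+C\eta+o(1)\le\alpha-2c_0$ for small $\eta$. Hence $\hat x_1$, $\hat u$ and $A^\top\hat u$ are within $C\delta$ of their counterparts.

The support of $\hat x_1$ is the set where $|A^\top\hat u+\hat q_1\hat x_1|>\lambda_1'$. By (17) and Markov's inequality, the fraction of support mismatches is at most $C(t+\delta+N^{-1/3}+\delta^2/t^2)$. At $t=\delta^{2/3}$ this is $C\delta^{2/3}$.

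For the second stage, take $h=h_2$, $q=\hat q_2$, and let $W$ be the actual weights in (2). Outside the mismatches, $|1/W_i-1/w_i|\le C\delta$. We also have $|h_{2,i}|\lesssim1$ and
$$|S(h;W)-S(h;w)|\le\min\{|h|,\ h^2|1/W-1/w|\}. \tag{19}$$
Thus $\|x'-x_2\|_N\lesssim\delta^{1/3}$ and $\|\xi\|_N\lesssim\delta^{1/3}$.

Outside the mismatches, $\min(W_i,w_i)\lesssim1$ implies $|W_i-w_i|\lesssim\delta$. So (17) gives $|T|/N\le p_2+C\eta+o(1)\le\alpha_1-2c_0$. By (18), the second-stage distances are $\lesssim\delta^{1/3}$.

Finally, the support of $\hat x_2$ is the set where $|A^{(1)\top}\hat v+\hat q_2\hat x_2|>W$. The preceding counting argument with $t=\delta^{2/9}$ gives a mismatch fraction $\lesssim\delta^{2/9}$. ∎

### A.4 Construction for Gaussian designs

**Lemma 4.** *Fix $\theta$ and let $A$ be Gaussian. With probability at least $1-CN^{-10}$, some typical candidate has $\|\mathfrak d(A)\|_N\le CN^{-1/30}$.*

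*Proof.* In this proof, $\approx$ denotes an error $O(N^{-2/5})$, measured in $\|\cdot\|_N$ for vectors.

**Step 1: Splitting the matrix.** We adaptively build orthonormal families $\mathbf p_i\in\mathbb R^N$ and $\mathbf q_j\in\mathbb R^M$. Each has at most $n=O(\log N)$ members, appended in a fixed order. To *query* a vector means to append its normalized component orthogonal to the current span. If that component vanishes, we append any new direction.

Let $P,Q$ project onto the current spans, and let $\omega_{ji}$ be additional independent $\mathcal N(0,1/N)$ variables. When a vector is appended, define
$$H\mathbf p_i=(I-Q)A\mathbf p_i+\sum_{j\text{ earlier}}\omega_{ji}\mathbf q_j,\qquad G\mathbf q_j=(I-P)A^\top\mathbf q_j+\sum_{i\text{ earlier}}\omega_{ji}\mathbf p_i.$$
Given the past, $(I-Q)A(I-P)$ has the law it would have for a fresh Gaussian matrix. Each $\omega_{ji}$ is used once. Hence the matrices $\Xi$ and $Z$, with columns $\sqrt NH\mathbf p_i$ and $\sqrt NG\mathbf q_j$, are independent standard Gaussian matrices, independent of $(r,e)$.

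Extend $H$ and $G$ linearly, by zero off the final spans. Put $\Omega=\sum\omega_{ji}\mathbf q_j\mathbf p_i^\top$. Comparing components gives, for $x$ and $u$ in the respective spans,
$$Ax=(H+G^\top-\Omega)x,\qquad A^\top u=(G+H^\top-\Omega^\top)u. \tag{20}$$

**Step 2: Concentration.** For each dimension $d\le n$, fix a $1/N$-net within the set of pairs $\mathbf a=(a_1,a_2)\in(\mathbb R^d)^2$ with Gram matrix $\Sigma$. After padding with zeros, these nets have $e^{O(\log^2N)}$ points in total. Each point defines
$$\bar u=\sqrt N\sum_ja_{1j}\mathbf q_j,\qquad \bar v=\sqrt N\sum_ja_{2j}\mathbf q_j,\qquad (g_1,g_2)=(G\bar u,G\bar v)=(Za_1,Za_2),$$
and therefore vectors $x_1(\mathbf a)$, $x_2(\mathbf a)$, $b(\mathbf a)$.

Bernstein's inequality and a union bound show that, except with probability $CN^{-10}$, the following are within $N^{-0.45}$ of their means, for all net points $\mathbf a,\mathbf a'$:

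- the empirical averages of the functions in $\mathcal F$;
- the numbers $\|x_l(\mathbf a)-x_l(\mathbf a')\|_N^2$, for $l=1,2$;
- the normalized inner products of columns of $Z$ with each other and with $r^{(k)},x_1,x_2$;
- the normalized inner products among $e^{(k)}$ and the columns of the block $\Xi^{(k)}$.

We may also assume that $\|\Omega\|_{\rm op}\le N^{-2/5}$ and that all entries of $Z,\Xi,r,e$ are $O(\sqrt{\log N})$. In particular, $G$ and $H$ have bounded operator norms.

For bounded scalars $\rho,\rho'$ and vectors $x,x'$ of bounded norm in the span of the $\mathbf p_i$, it follows that
$$\begin{aligned}\langle\rho e^{(k)}+H^{(k)}x,\ \rho'e^{(k)}+H^{(k)}x'\rangle_N&\approx\alpha_k(\rho\rho'\sigma_k^2+\langle x,x'\rangle_N),\\ H^{(k)\top}(\rho e^{(k)}+H^{(k)}x)&\approx\alpha_kx.\end{aligned} \tag{21}$$
For a row $Z_i$ of $Z$, we have $\mathbb E[Z_i\mid g_{1,i},g_{2,i}]=[a_1\ a_2]\Sigma^{-1}(g_{1,i},g_{2,i})^\top$. With (4) and (5), this gives
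$$G^\top r^{(k)}\approx0,\qquad G^\top x_1\approx(\nu_1^{-1}-1)\bar u,\qquad G^\top b\approx\gamma\nu_1^{-1}\bar u+(\nu_2^{-1}-1)\bar v. \tag{22}$$
These statements hold at all net points, so they also hold at adaptively chosen ones.

**Step 3: The iteration.** Query the signals $r^{(k)}$ and two directions in $\mathbb R^M$. Choose any net point $(\bar u^0,\bar v^0)$ in the resulting span. Given $(\bar u^t,\bar v^t)$, form and query $x_1^t$ and $b^t$. Then set
$$u^{t,(k)}=\nu_1\big[e^{(k)}+H^{(k)}(r^{(k)}-x_1^t)\big],$$
$$v^t=\nu_2\big[(1-\gamma)e^{(1)}+H^{(1)}\big(r^{(1)}-b^t-\gamma(r^{(1)}-x_1^t)\big)\big].$$
Query $u^t$ and $v^t$. Let $(\bar u^{t+1},\bar v^{t+1})$ be the nearest net point in the current span.

By (21), (4) and (5), the Gram matrix $\Sigma'$ of $(u^t,v^t)$ satisfies $\Sigma'\approx\Sigma$, and $\|u^{t,(1)}\|_N^2\approx\varsigma^2$. Multiplying the pair by $\Sigma'^{-1/2}\Sigma^{1/2}$ makes its Gram matrix exactly $\Sigma$. Hence $(\bar u^{t+1},\bar v^{t+1})\approx(u^t,v^t)$.

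All entries of $g_1^t,g_2^t,u^t,v^t$ are $O(\log N)$. Each iterate is therefore a typical candidate.

**Step 4: Contraction.** If $X,X'$ are jointly Gaussian with the same marginal law and $f$ is Lipschitz, then
$$\mathbb E(f(X)-f(X'))^2\le\mathbb Ef'(X)^2\ \mathbb E(X-X')^2. \tag{23}$$
This follows from the Hermite expansion and the inequality $1-\rho^j\le j(1-\rho)$ for $|\rho|\le1$.

Write $\mathsf x_l(\mathbf a)$ for the scalar variable driven by $(\mathsf z\cdot a_1,\mathsf z\cdot a_2)$, where $\mathsf z\sim\mathcal N(0,I_n)$. Put $d_l=\|a_l-a_l'\|_2$. We claim that
$$\|\mathsf x_1(\mathbf a)-\mathsf x_1(\mathbf a')\|\le\frac{\sqrt{p_1}}{\hat q_1}d_1,\qquad\|\mathsf x_2(\mathbf a)-\mathsf x_2(\mathbf a')\|\le\frac{\sqrt{p_2}}{\hat q_2}d_2+Cd_1^{1/6}. \tag{24}$$

The first bound is (23), conditionally on $\mathsf r$. When $a_1=a_1'$, the second is (23), conditionally on $(\mathsf r,\mathsf z\cdot a_1)$. The two conditional marginals agree because the Gram matrices do.

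In general, rotate the pair $\mathbf a'$ so that $a_1'$ becomes $a_1$. This moves the pair by at most $Cd_1$. By the bounded density of $\mathsf h_1$ and Chebyshev's inequality, it changes $\mathsf w$ with probability at most $Cd_1^{2/3}$. Cauchy–Schwarz with fourth moments then bounds the change in $\mathsf x_2$ by $Cd_1^{1/6}$ in $L^2$. This proves (24).

Put $U_t=\|\bar u^{t+1}-\bar u^t\|_N$ and $V_t=\|\bar v^{t+1}-\bar v^t\|_N$. Step 2, (21) and (24) give
$$U_t\le\sqrt{p_1/\alpha}\,U_{t-1}+CN^{-1/5},\qquad V_t\le\sqrt{p_2/\alpha_1}\,V_{t-1}+CU_{t-1}^{1/6}+CN^{-1/5}.$$
Both contraction factors are at most $1-c$, by (4), (5) and Lemma 1. After $t=\lceil C\log N\rceil$ steps, we have $U_t+V_t\le CN^{-1/30}$.

**Step 5: The defect.** Drop the index $t$. Equations (20)–(22) give
$$\begin{aligned}y-Ax_1&\approx u/\nu_1-(\nu_1^{-1}-1)\bar u,\\ A^\top u&\approx s_1+G(u-\bar u),\\ y^{(1)}-A^{(1)}b&\approx v/\nu_2-(\nu_2^{-1}-1)\bar v^{(1)}+\gamma\nu_1^{-1}(u-\bar u)^{(1)},\\ A^{(1)\top}v&\approx s_2+G(v-\bar v).\end{aligned}$$
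Both $u-\bar u$ and $v-\bar v$ have norm $O(N^{-1/30})$, which proves the lemma. ∎

### A.5 Extension to non-Gaussian designs

**Lemma 5.** *Fix $\theta$. Under the assumptions of Section 2, with probability at least $1-CN^{-1/30}$, some typical candidate has $\|\mathfrak d(A)\|_N\le N^{-1/310}$.*

*Proof.* **Step 1: Most entries of the defect are small.** Condition on $(r,e)$, and let $\mathcal C$ be the set of typical candidates. By Lemma 4, it is empty with probability at most $CN^{-10}$. When it is nonempty, define
$$L(A)=\inf_{\mathcal C}\sum_j\ell(\mathfrak d_j(A)),\qquad\ell(t)=\sqrt{1+t^2}-1.$$
We always have $L(A)\lesssim N(1+\|A\|_{\rm op}^2)$. For a Gaussian design $A^{\rm G}$, Lemma 4 therefore gives $\mathbb E[L(A^{\rm G});\,\mathcal C\ne\emptyset]\le CN^{14/15}$.

Choose a subset of $\mathcal C$ that approximates the vectors $(x_1,b,s_1,s_2,u,v)$ within $1/N$ in every entry. It can have size $e^{O(N\log N)}$. Restricting the infimum to it changes $L$ by at most $C(1+\|A\|_{\rm op})$.

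Replace the minimum over this subset by the soft minimum
$$-\vartheta^{-1}\log\sum\exp\Big(-\vartheta\sum_j\ell(\mathfrak d_j(A))\Big),\qquad\vartheta\ge1.$$
The error is $\lesssim N/\vartheta$.

The defect is affine in $A$. Each $A_{\mu i}$ occurs in at most four of its entries, with coefficients $\lesssim1$. The first three derivatives of $\ell$ are bounded. Hence the third derivative of the soft minimum in $A_{\mu i}$ is $\lesssim\vartheta^2$.

Replace the entries of $A$ one at a time by Gaussians. Taylor's formula and the matching first two moments bound the total change in expectation by $\lesssim\vartheta^2N^2N^{-3/2}$. Taking $\vartheta=N^{1/6}$ gives $\mathbb E[L(A);\,\mathcal C\neq\emptyset]\le CN^{14/15}$.

By Markov's inequality, except with probability $CN^{-1/30}$, some typical candidate has $\sum_j\ell(\mathfrak d_j)\le N^{29/30}$. Fix such a candidate. Let $I\subset[M]$ and $I'\subset[N]$ be the rows and columns at which some defect entry exceeds one in absolute value. With $n_0=CN^{29/30}$, we have $|I|,|I'|\le n_0$. The other defect entries have squared sum at most $Cn_0$.

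**Step 2: Resampling.** The defect applies blocks of $A$ to $r^{(k)}-x_1$ and $r^{(1)}-b$, and applies $A^\top$ to $u$ and $v$. Let $z$ denote any of these four kinds of vectors. It has $\|z\|_N\le C$ and entries $\lesssim1$.

Take an independent copy $A'$ of $A$. Form $A^{I,I'}$ by replacing every entry in rows $I$ or columns $I'$ with the corresponding entry of $A'$.

Outside $I$ and $I'$, this changes the defect by $\lesssim\sqrt{n_0}$ in Euclidean norm. To see this, use the operator norm bounds and the fact that only $n_0$ entries of each $z$ are involved. Inside $I$ and $I'$, each new defect entry is $\lesssim1$, except with total probability $CN^{-10}$, because the candidate is independent of $A'$. Thus
$$\|\mathfrak d(A^{I,I'})\|_N\lesssim\sqrt{n_0/N},\qquad\text{so}\qquad\|\mathfrak d(A^{I,I'})\|_N\le N^{-1/61}.$$

For each deterministic pair $(I,I')$, the matrix $A^{I,I'}$ has the law of $A$. There are at most $e^{Cn_0\log N}=e^{o(N)}$ pairs of the allowed size. So all these matrices belong to $\mathcal G$, except with probability $Ce^{-cN}$.

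Run the algorithm on the data generated by $(A^{I,I'},r,e)$, choosing minimizers of smallest norm. Let $z^{I,I'}$ be the counterpart of $z$ formed from this output. Lemma 3 gives
$$\|z-z^{I,I'}\|_N\le CN^{-1/305}. \tag{25}$$

**Step 3: The exceptional entries.** For a deterministic pair, $z^{I,I'}$ is independent of the entries of $A$ in rows $I$ or columns $I'$. For vectors of length $N$, sub-Gaussian tails give
$$\|A_{I,\cdot}\,z^{I,I'}\|_2^2\le C_1n_0\log N\,\|z^{I,I'}\|_N^2,$$
except with probability $2^{n_0}e^{-cC_1n_0\log N}$. The same bound holds for $(A_{\cdot,I'})^\top z^{I,I'}$ when $z$ is $u$ or $v$.

For large $C_1$, a union bound makes these estimates simultaneous over all pairs, including the random pair from Step 1. Combining them with (25) and $\|A\|_{\rm op}\le C$ bounds the exceptional part of $\mathfrak d(A)$ by $CN^{-1/305}$ in $\|\cdot\|_N$. The rest was bounded in Step 1. ∎

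### A.6 Proof of Theorems 1 and 2

Set $\delta=N^{-1/310}$. Consider the following statistics of the output:

- $\mathcal E_1$, $\mathcal E_2$ and the average of $\psi$;
- the three support fractions;
- $\|\hat u^{(1)}\|_N^2$, $\langle\hat u,\hat v\rangle_N$ and $\|\hat v\|_N^2$;
- $\varpi\tilde J$, whose predicted value is $\mathbb E\mathsf k$.

Under the hypotheses of Lemma 3, each statistic at $\theta'$ is within $C\delta^{1/8}$ of its prediction at $\theta$. For all but the last, this follows directly from the lemma and typicality.

For the last, note that $\|\tilde h-h_2\|_N\le C\delta^{1/5}$. Apply (17) at $\lambda_1-\varpi$ with $t=\delta^{2/15}$. It shows that the signed window indicators of the output and the candidate differ on a fraction at most $C\delta^{2/15}$. The bounds (19) and $|\Gamma(h_{2,i})|\lesssim1$ finish the comparison.

Take a $\delta$-net of $\mathcal H$ with $O(\delta^{-4})$ points. The conclusions of Lemmas 2 and 5 hold at all of them, except with probability $C\delta^{-4}N^{-1/30}\le CN^{-1/50}$. On this event, every statistic at every $\theta'$ is within $C\delta^{1/8}$ of its prediction at a neighboring net point $\theta$.

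The predictions at $\theta$ and $\theta'$ also differ by at most $C\delta^{1/8}$. Indeed, with positive probability $A\in\mathcal G$ and Lemma 5 supplies candidates at both points. One output is then close to both predictions, which are deterministic.

Thus all the statistics are uniformly within $CN^{-\zeta}$ of their predictions, with $\zeta=1/2500$ and failure probability at most $CN^{-1/50}$.

**Expectations.** Comparing each objective with its value at zero gives
$$\|A\hat x_1\|_N+\|A^{(1)}\hat x_2\|_N\le C\|y\|_N,\qquad\|\hat x_j\|_1/N\le C\|y\|_N^2.$$
On $\mathcal G$, inequality (16) with $T=\emptyset$ gives $\|\hat x_j\|_N\le C(1+\|y\|_N^2)$. Off $\mathcal G$, we still have $\|\hat x_j\|_N\le C\sqrt N\|y\|_N^2$.

Since $\mathbb P(A\notin\mathcal G)\le Ce^{-cN}$, the variables $\sup_\theta\|\hat x_j\|_N$ have bounded fourth moments. By Cauchy–Schwarz, the failure event contributes at most $CN^{-1/100}$ to (6) and (7). With Lemma 1, this proves Theorem 1. ∎

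**The error estimator.** Let $f_\Sigma$ be the density of $\mathsf g$, and define
$$j(t)=\mathbb E\int\Gamma\big(g+\hat q_2(1-\gamma)\mathsf r_1\big)\,f_\Sigma(t-\hat q_1\bar{\mathsf r},g)\,dg,\qquad J=j(\lambda_1)-j(-\lambda_1).$$
By Lemma 1 and $|\Gamma(h)|\le C|h|$, the function $j$ is bounded and $C$-Lipschitz. Since
$$\mathbb E\mathsf k=\int_{\lambda_1-\varpi}^{\lambda_1}\big(j(t)-j(-t)\big)\,dt,$$
we obtain $|\tilde J-J|\le C(\varpi+N^{-\zeta}/\varpi)$ uniformly on the event above.

Next write
$$\mathsf x_2=S(\mathsf h_2;\lambda_2+\Delta\lambda)/\hat q_2+\Gamma(\mathsf h_2)\,\mathbb I[|\mathsf h_1|>\lambda_1].$$
As a function of $\mathsf g_1$, this has jumps $\pm\Gamma(\mathsf h_2)$ at $\mathsf h_1=\pm\lambda_1$. Elsewhere its derivative is $-(\kappa-\gamma)\mathbb I[\mathsf x_1\mathsf x_2\ne0]/\hat q_1$. Integration by parts in the equation for $\gamma$ gives
$$\alpha\gamma=\kappa p_1-(\kappa-\gamma)p_{12}+\hat q_1J.$$
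This is the population version of the formula for $\tilde\gamma$, and $\alpha-p_{12}\ge\hat q_1\ge c$.

Consequently, up to an error $C(\varpi+N^{-\zeta}/\varpi)$, the statistic $\tilde{\mathcal E}$ equals
$$\frac{\hat\chi_2}{\nu_2^2}+\frac{2\gamma\hat\chi_r}{\nu_1\nu_2}+\frac{\gamma^2\varsigma^2}{\nu_1^2}=\alpha_1\|(D-\gamma D_1)+\gamma D_1\|^2=\epsilon_2.$$
This proves the uniform bound in Theorem 2. Applying it twice gives the statement about $\hat\theta$. ∎

## B Proof of the separation between the strategies

We prove Theorem 3. Let $\mathcal I_0$ and $\mathcal I_2$ be the events that the scalar feature is common or specific to dataset 2, respectively. Thus $\mathsf r_1=\mathsf r_2$ off $\mathcal I_2$, and $\mathsf r_1=0$ off $\mathcal I_0$.

We have $\mathsf x_1=S(\bar{\mathsf r}+\mathsf g_1/\hat q_1;t_1)$, where $t_1=\lambda_1/\hat q_1$ and $\hat q_1\ge\alpha-1$. By (4), the variance $V$ of $\mathsf g_1/\hat q_1$ satisfies $V\le O(1+V)/\alpha$. Hence $V=O(1/\alpha)$, uniformly in $\lambda_1$. Also $\bar{\mathsf r}\to\mathsf r_2$ in $L^2$.

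**Both modes.** Take $\kappa=1$, $\Delta\lambda=\infty$, $\lambda_1=\alpha^{3/4}$, and a fixed $\lambda_2$. Then $t_1\to0$ and $t_1/\sqrt V\to\infty$. It follows that $\mathsf x_1\to\mathsf r_2$ in $L^2$. Moreover, $\{\mathsf x_1\ne0\}$ differs from $\mathcal I_0\cup\mathcal I_2$ by an event of vanishing probability.

Put $b^*=\mathsf r_1\mathbb I[\mathsf x_1\neq0]$ and $z=\mathsf b-b^*$. Then $b^*\to\mathsf r_1$ in $L^2$, and $z$ vanishes when $\mathsf x_1=0$. Define
$$\Lambda=\mathbb E[z\operatorname{sgn}(\mathsf r_1-\mathsf r_2);\mathcal I_2]+\mathbb E[|z|;\mathcal I_2^c]\ge-\|z\|,\qquad\varrho=\sqrt{a^2+\beta^2}.$$
The first two terms of (14) tend to zero at $b^*$. Therefore $F(\mathsf b)\le F(b^*)$ gives
$$\tfrac12\varrho^2+\lambda_2\Lambda\le o(1). \tag{26}$$

By the definitions of $a$ and $\beta$, some unit combination $\mathsf z$ of $\mathsf z_1,\mathsf z_2$ satisfies $\sqrt{\alpha_1}\|D\|\le\varrho+\mathbb E[\mathsf z\mathsf b]$. As $\mathsf z$ is independent of $\mathsf r$, this implies
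$$\sqrt{\alpha_1}\|z\|\le\varrho+\mathbb E[\mathsf zz]+o(1).$$
For each fixed $t\ge0$, Cauchy–Schwarz gives
$$\mathbb E[\mathsf zz]\le t\Lambda+\|z\|\sqrt{\pi_2(1+t^2)+\pi_0\varphi(t)+o(1)}.$$

By (9), we can choose $t$ so that the square root is eventually at most $\sqrt{\alpha_1}-c_2$. Here $c_2>0$ does not depend on $\lambda_2$. Together with (26), this yields
$$c_2\|z\|\le\sqrt{2\lambda_2\|z\|}+o(1),\qquad\text{so}\qquad\limsup\|z\|\le2\lambda_2/c_2^2.$$
Since $\lambda_2$ can be arbitrarily small, $\inf_\theta\epsilon_2\to0$.

**One mode.** Suppose that $\mathsf b-\mathsf r_1\to0$ in $L^2$ along a sequence of restricted hyperparameters. By (5), $p_2<\alpha_1$. Thus the event $E=\mathcal I_0\cap\{\mathsf x_2=0\}$ has probability at least $\pi_0-\alpha_1>0$. On it, $\mathsf b=\kappa\mathsf x_1$ and $\mathsf r_1=\mathsf r_2$.

Since $\mathsf r_1$ is standard normal on $\mathcal I_0$, this rules out $\kappa=0$. We may therefore assume $\Delta\lambda=0$.

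On $E$, outside an event of vanishing probability, we have $\mathsf x_1\ne0$ and
$$\kappa\big(|\mathsf r_2|-t_1+o(1)\big)=|\mathsf r_2|+o(1).$$
In particular, $t_1$ is bounded. Divide by $1+\kappa$ and pass to a subsequence on which the coefficients converge. Since $|\mathsf r_2|$ has no atoms on $\mathcal I_0$, both $(\kappa-1)/(1+\kappa)$ and $\kappa t_1/(1+\kappa)$ must tend to zero. Hence $\kappa\to1$, $t_1\to0$, and $\mathsf x_2\to\mathsf r_1-\mathsf r_2$ in $L^2$.

The subgradient $\mathsf s$ in (15) satisfies $|\mathsf s|\le\lambda_2$ everywhere. It equals $\lambda_2\operatorname{sgn}(\mathsf r_1-\mathsf r_2)$ on $\mathcal I_2$, outside an event of vanishing probability. Equations (5) and (15) also give $\|\mathsf s-\mathsf g_2\|^2\le\alpha_1\hat\chi_2$.

Put $t=\lambda_2/\sqrt{\hat\chi_2}$. Since $\mathsf g_2$ is independent of $\mathsf r$,
$$\alpha_1\ge(\pi_2-o(1))(1+t^2)+(1-\pi_2)\varphi(t).$$
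Thus $t$ is bounded, and in the limit $\alpha_1\ge\Psi(1-\pi_2)$. This contradicts (9). ∎
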